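# A Path-Count Law for the Spectrum of Convolutional Neural Tangent and Gaussian Process Kernels at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geifman, Galun, Jacobs and Basri showed that the eigenvalues of ReLU convolutional kernels on a product of spheres decay polynomially with frequency, up to constants that depend on the depth $L$. We determine how much decay is left when $L$ may grow. Let $N(\varepsilon)$ be the number of eigenfunctions needed to capture all but a fraction $\varepsilon$ of the variance. In spatial dimension $D\le3$ we find $\log N(\varepsilon)$ up to a factor $1+o(1)$ as $\varepsilon\to0$, uniformly in $L$. The answer is an explicit sum over the numbers of paths from the pixels to the output. For every fixed $\varepsilon<1$ we prove $N(\varepsilon)=\exp\Theta(L^{D/2}\log L)$. The same formulas give the number of examples needed to learn a random, infinitely wide convolutional network. They also give the best spectral decay that holds at all depths, which is only logarithmic.

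## 1 Introduction

Infinitely wide convolutional networks are described by two kernels, the convolutional Gaussian process kernel (CGPK) and the convolutional neural tangent kernel (CNTK) [2, 3, 4]. Their eigenvalues determine which functions such networks learn easily. Geifman et al. [1] bounded these eigenvalues on both sides by products of powers of the frequencies in the individual pixels. They inferred a bias toward low frequencies and toward functions of few pixels. Their lower bound also contains a positional factor, which grows with the number of paths from a pixel to the output.

The constants in these bounds depend on the depth in an unspecified way. The sharper asymptotics later found for non-overlapping patches [6] also hold at fixed depth. Yet path counts matter most in deep networks, where they concentrate on a small part of the receptive field. It is therefore natural to ask how much decay holds uniformly in depth, and whether path counts determine the spectrum or only bound it.

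We answer both questions for the eigenvalues arranged in decreasing order. We work with the stride-one architecture of [1], on signals, images and volumes ($D=1,2,3$).

1. The number $N(\varepsilon)$ of eigenfunctions that carry all but a fraction $\varepsilon$ of the variance obeys an explicit formula in the path counts. The formula gives $\log N(\varepsilon)$ with its leading constant as $\varepsilon\to0$, uniformly in depth.
2. Capturing any fixed fraction of the variance takes $\exp\Theta(L^{D/2}\log L)$ eigenfunctions. Eigenfunctions of few pixels or of low frequency carry a vanishing fraction.
3. The best depth-independent bound on the sum of the CGPK eigenvalues beyond the $N$-th has order $(\log\log N/\log N)^{4/D}$. For the normalized CNTK, no such bound tends to zero.
4. The formulas in (1) and (2) also give the sample complexity of learning a random, infinitely wide network. The lower bound applies to every algorithm.

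For images, the receptive field has order $L^2$ pixels, while the logarithm of the sample complexity has order $L\log L$. Positional bias therefore saves a great deal, but the cost of depth remains exponential.

## 2 Preliminaries and notations

Pixels are indexed by $i\in\mathbb Z_d^D$, with $D\in\{1,2,3\}$. Each pixel $\mathbf x^{(i)}$ lies in $\mathbb S^{\zeta-1}$, where $\zeta\ge2$ is the number of channels, and we put $m=\zeta-1$. The product of these spheres carries the uniform probability measure. For two inputs, let $t_i=\langle\mathbf x^{(i)},\mathbf z^{(i)}\rangle$ and $\mathbf t^{\mathbf n}=\prod_it_i^{n_i}$.

A kernel that depends only on $\mathbf t$ is a *multi-dot product* kernel. Its eigenfunctions are the products of spherical harmonics (*SH-products*), and each eigenvalue depends only on the vector $\mathbf k$ of frequencies [1].

Constants $c,C>0$ may change from line to line. They depend only on $\zeta$, $D$, the filter size and any subscripts, and never on $L$ or $d$. We write $a\asymp b$ for $cb\le a\le Cb$. Proofs are in the appendix.

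### 2.1 The network model and its kernels

The network has a $1\times1$ convolution followed by $L-1\ge1$ cyclic stride-one convolutions with filter $F=\{0,\dots,q-1\}^D$, where $q\ge2$. A ReLU follows each layer. The receptive field of output $0$ is $\mathcal R=\{0,\dots,(q-1)(L-1)\}^D$. As in the positional analysis of [1], the input is larger than the receptive field; we assume $d\ge2qL$.

Let
$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi},$$
so that $\kappa_1'=\kappa_0$. Let $\mathsf A_1$ be the identity, and let $(\mathsf A_lf)_i=q^{-D}\sum_{a\in F}f_{i+a}$ for $l\ge2$. Starting from $\Sigma^{(0)}=\mathbf t$ and $\Theta^{(0)}=w_0\mathbf t$, define entrywise
$$\Sigma^{(l)}=\kappa_1(\mathsf A_l\Sigma^{(l-1)}),\qquad \Theta^{(l)}=\kappa_0(\mathsf A_l\Sigma^{(l-1)})\,\mathsf A_l\Theta^{(l-1)}+w_l\Sigma^{(l)}.\tag{1}$$
The kernels of the equivariant network are $\Sigma_0^{(L)}$ (CGPK-EqNet) and $\Theta_0^{(L)}$ (CNTK-EqNet).

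The numbers $w_l\ge0$ are layerwise learning rates, and the standard CNTK has equal rates. We allow any rates with $\sum_lw_l=1$ and $w_L\le1/2$, and our constants do not depend on them. The recursion printed in [1, Table 2] has $w_0=2^{-L}$ and $w_l=2^{l-1-L}$ for $l\ge1$, followed by one more average over $F$. Section 3.5 covers this variant. Throughout,
$$\alpha=3/2\ \text{ for the CGPK},\qquad\alpha=1/2\ \text{ for the CNTK}.$$

### 2.2 Effective dimension

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of a kernel $K$ on the nonconstant SH-products, listed with multiplicity. For $0<\varepsilon<1$ put
$$\tau_N=\sum_{j>N}\mu_j,\qquad v=\tau_0,\qquad N(\varepsilon)=\min\{N:\tau_N\le\varepsilon v\}.$$
If $f$ is a centered Gaussian process with covariance $K$, then $v$ is the expected variance of $f$ over inputs. We exclude the constant function because it absorbs almost the whole trace of a deep CGPK.

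## 3 The ordered spectrum of CGPKs and CNTKs

We treat the power series coefficients of a kernel as a probability distribution. Section 3.1 reduces $N(\varepsilon)$ to the tail of one statistic of this distribution. Sections 3.2 and 3.3 express that tail through path counts. Sections 3.4 and 3.5 contain the main results.

### 3.1 Multi-dot product kernels

Suppose $K(\mathbf t)=\mathbb E\,\mathbf t^Z$ for a random vector $Z$ of nonnegative integers. Let $\varpi=\mathbb P(Z\ne0)>0$, and let $\mathbb P^*$ be the law conditioned on $Z\ne0$. Define
$$\Psi(Z)=\sum_i\log_+(Z_i/C_0),$$
where $\log_+x=\log\max(1,x)$. The constant $C_0\ge1$ depends only on $\zeta$ and is fixed in Appendix A.

**Lemma 3.1.** *There is $c_1>0$ such that $2c_1\varpi\le v\le\varpi$ and the following hold.*

1. *If $\mathbb P^*(\Psi(Z)\ge u)\ge\beta>\varepsilon$, then $N(\varepsilon)+1\ge(1-\varepsilon/\beta)e^{mu/2}$.*
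2. *Let $\mathcal F$ be a family of sets of at most $S$ pixels each. Suppose that, with $\mathbb P^*$-probability at least $1-c_1\varepsilon$, we have $\Psi(Z)\le u$ and the support of $Z$ lies in a member of $\mathcal F$. Then for $0<\delta<1$,*
$$\log N(\varepsilon)\le(1+\delta)\frac m2u+\delta\log\frac1\varepsilon+C_\delta S+\log|\mathcal F|.$$

### 3.2 Path counts

Let $p_i$ be the number of paths from pixel $i$ to the output, divided by the total number $q^{D(L-1)}$. Let $p_*=\max_ip_i$ and $\gamma=2-D/2$. For $h\ge0$ define
$$H_L(h)=\sum_{i:\ p_i\ge e^{-h}p_*}\log\Big(L^{\gamma}\,e^h\,\frac{p_i}{p_*}\Big).\tag{2}$$
The sum runs over an effective receptive field, which widens as $h$ grows.

**Lemma 3.2.** *There is a constant $h_0$ such that for all $L\ge2$ and $h\ge h_0$,*
$$H_L(h)\asymp\big(L\min(L,h)\big)^{D/2}(h+\log L).$$
*For $\lambda\ge1$ we have $H_L(\lambda h)\le(1+o(1))\lambda^{D+1}H_L(h)$ as $h\to\infty$, uniformly in $L$. Moreover, if $\sigma^2=(q^2-1)/12$ and $\omega_D$ is the volume of the unit ball, then*
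$$H_L(h)\sim\begin{cases}\omega_D(2\sigma^2Lh)^{D/2}\Big(\gamma\log L+\dfrac{2h}{D+2}\Big)&\text{if }h\to\infty,\ h/L\to0,\\[2mm]|\mathcal R|\,h&\text{if }h/L\to\infty.\end{cases}$$

### 3.3 The power series as a branching random walk

Both equivariant kernels have the form $\mathbb E\,\mathbf t^Z$. For the CGPK, $Z$ is the last generation of a critical branching random walk that runs from the output down to the pixels, with offspring generating function $\kappa_1$. For the CNTK, the same process is biased by its size.

**Proposition 3.3.** *For either kernel and each $0<\delta<1$ there are $h_\delta$ and $L_\delta$ with the following properties.*

1. *For $L\ge2$ and $h\ge h_\delta$, with $\mathbb P^*$-probability at least $1-C_\delta e^{-\alpha h}$, we have $\Psi(Z)\le(1+\delta)H_L(h)$ and the support of $Z$ has diameter at most $C\sqrt{L\min(L,h)}$.*
2. *For $L\ge2$ and $h\ge h_\delta$, we have $\mathbb P^*\big(\Psi(Z)\ge(1-\delta)H_L(h)\big)\ge c_\delta e^{-\alpha h}$.*
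3. *For $L\ge L_\delta$, we have $\mathbb P^*\big(\Psi(Z)\ge c_\delta L^{D/2}\log L\big)\ge1-\delta$.*

For part 2, one individual near the output has about $L^2e^h$ children, and their descendants spread in proportion to the path counts. The offspring law has infinite variance, so the descendants form clumps. We show that they nevertheless reach most pixels whose expected number of descendants is well above $L^\gamma$. This is the source of the cutoff in (2).

Part 1 says that no other mechanism does better. Its proof bounds distances between pairs of heavily occupied pixels. The Brunn–Minkowski inequality then turns these into volume bounds without losing the constant.

### 3.4 Kernels associated with the equivariant network

**Theorem 3.4.** *For CGPK-EqNet and CNTK-EqNet,*
$$\log N(\varepsilon)=(1+o(1))\,\frac{\zeta-1}{2}\,H_L\Big(\frac1\alpha\log\frac1\varepsilon\Big)\qquad\text{as }\varepsilon\to0,$$
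*uniformly over all depths $L\ge2$, input sizes $d\ge2qL$ and admissible learning rates.*

Thus the pixels that enter the count are those with $p_i\ge\varepsilon^{2/3}p_*$ for the CGPK, and those with $p_i\ge\varepsilon^2p_*$ for the CNTK. At every depth, the CNTK at accuracy $\varepsilon$ behaves like the CGPK at accuracy $\varepsilon^3$.

For fixed $L$ the theorem gives $N(\varepsilon)=\varepsilon^{-m|\mathcal R|/(2\alpha)+o(1)}$. This agrees with the exponent found in [6] for non-overlapping patches. By Lemma 3.2, that power law describes a deep network only when $\varepsilon$ is exponentially small in $L$.

The next theorem also covers errors that are not small.

**Theorem 3.5.** *Fix $0<\eta<1$. For either kernel, all $L\ge L_\eta$ and all $0<\varepsilon\le1-\eta$,*
$$c_\eta\le\frac{\log N(\varepsilon)}{\big(L\min\{L,\log(e/\varepsilon)\}\big)^{D/2}\log(L/\varepsilon)}\le C.$$
*The upper bound holds for all $L\ge2$ and $0<\varepsilon<1$.*

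Some restriction on $D$ is necessary: the lower bound is false for $D\ge5$ (Appendix D).

The first corollary gives the best decay that can be stated without depth-dependent constants. Both kernels have trace one.

**Corollary 3.6.** *For CGPK-EqNet and all large $N$,*
$$\sup_L\tau_N\asymp\Big(\frac{\log\log N}{\log N}\Big)^{4/D}.$$
*For the standard CNTK-EqNet, $\sup_L\tau_N\ge c$ for every $N$.*

The second limits the bias toward few pixels and low frequencies.

**Corollary 3.7.** *For either kernel and each $0<\eta<1$ there is $a>0$ such that the following holds for all large $L$. Consider the nonconstant SH-products that have at most $aL^{D/2}$ nonzero frequencies, or whose frequencies are all at most $L^a$. Their eigenvalues sum to at most $\eta v$.*

Now let $f$ be a centered Gaussian process whose covariance is one of the two kernels. For the CGPK, $f$ is the output of a random, infinitely wide network [4]. Let $N_{\rm ex}(\varepsilon)$ be the least number of noiseless examples, at independent uniform inputs, from which some estimator achieves $\mathbb E\|f-\hat f\|_2^2\le\varepsilon v$.

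**Corollary 3.8.** *We have*
$$N(\varepsilon)\le N_{\rm ex}(\varepsilon)\le CN(\varepsilon/8)\log(L/\varepsilon).$$
*Hence Theorems 3.4 and 3.5 hold for $N_{\rm ex}$. The lower bound also holds when the learner chooses its inputs adaptively.*

The optimal estimator is the posterior mean, so kernel interpolation attains these bounds.

### 3.5 Trace and GAP kernels

Let $s_a$ denote the cyclic shift by $a$. A fully connected head and a global average pooling head give, respectively,
$$K^{\rm Tr}(\mathbf x,\mathbf z)=d^{-D}\sum_aK(s_a\mathbf x,s_a\mathbf z),\qquad K^{\rm GAP}(\mathbf x,\mathbf z)=d^{-2D}\sum_{a,b}K(s_a\mathbf x,s_b\mathbf z).$$

**Proposition 3.9.** *If a multi-dot product kernel $K$ depends only on a cube of pixels of side $qL\le d/2$, then*
$$N^{\rm GAP}(\varepsilon)=\big\lceil d^{-D}N^{\rm Tr}(\varepsilon)\big\rceil,\qquad N^{\rm GAP}(\varepsilon)\le N(\varepsilon)\le(qL)^DN^{\rm GAP}(\varepsilon).$$

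An additive error $D\log(qL)$ is negligible in Theorems 3.4 and 3.5. Both therefore hold for $N^{\rm GAP}$ and for $d^{-D}N^{\rm Tr}$. The extra average in [1, Table 2] leaves $K^{\rm GAP}$ unchanged, so they hold for that variant too. This covers all six kernels of [1].

## 4 Related Work

The closest results concern fixed depth. Barzilai et al. [5] extended the bounds of [1] to residual networks, again with depth-dependent constants. Cagnetta, Favero and Wyart [6] obtained high-frequency asymptotics for non-overlapping patches. They concluded that the learning-curve exponent of a random deep network is governed by its whole receptive field. Xiao [7] described the spectrum as the input dimension grows at fixed depth. Our estimates are uniform in depth and accuracy, and they show that a much smaller region governs learning at moderate accuracy.

Large depth is studied in [9] for kernel matrices on a fixed data set. Di Lillo et al. [8] study it for fully connected networks on a fixed sphere. They define an effective dimension similar to $N(\varepsilon)$, and they control frequencies through derivatives of Gegenbauer polynomials, as we do in Appendix A. Their definition includes the constant function, and for ReLU it stays bounded in depth. The Gaussian shape of the path counts is due to Luo et al. [10].

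The link between compositional kernels and branching processes appears in Liang and Tran-Bach [11], and in the recursive sampling scheme of Daniely et al. [12]. Counting eigenvalues by sampling an eigenfunction at random goes back to Lifshits and Tulyakova [13] and Khartov [14], who applied it to tensor products.

We also use classical ideas about branching processes: Slack's survival estimate [15], the spine decomposition [16], and chaining along surviving lines [17]. The condition $D<4$ is the one under which the corresponding superprocess has a density [18]. The two reductions in Corollary 3.8 follow [19] and [20].

## 5 Conclusion

Path counts determine the ordered spectrum of stride-one ReLU convolutional kernels on a logarithmic scale, at every depth. They reduce the number of pixels that must be resolved from order $L^D$ to order $L^{D/2}$, and no learning algorithm reduces it further.

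We have not determined the leading constant when $\varepsilon$ is fixed and $L\to\infty$. We conjecture that it is proportional to a quantile of the volume of a superprocess cluster. Strides, skip connections and non-uniform inputs also remain open.

# Appendix

## A Multi-dot product kernels

We prove Lemma 3.1. Let $T_n$ be the integral operator of $\langle x,z\rangle^n$ on $\mathbb S^m$. It is positive semidefinite with trace one. By Schur's test,
$$\|T_n\|\le\rho_n:=\int|\langle x,z\rangle|^ndz=\frac{\Gamma(\frac{n+1}2)\Gamma(\frac\zeta2)}{\sqrt\pi\,\Gamma(\frac{n+\zeta}2)}.$$
For $n\ge1$ we have $\rho_n\le\rho_1<1$. Fix $C_0\ge1$ with $\rho_n\le(C_0/n)^{m/2}$ for all $n\ge1$.

The operator of $K$ is $T=\mathbb E\,T_Z$, where $T_Z=\bigotimes_iT_{Z_i}$ has trace one and norm at most $e^{-m\Psi(Z)/2}$. Since $v=\mathbb E[1-\langle1,T_Z1\rangle]$, we get $(1-\rho_1)\varpi\le v\le\varpi$. Put $c_1=(1-\rho_1)/2$.

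**Part 1.** Let $N=N(\varepsilon)$, and let $\Pi$ project onto the constants and the first $N$ nonconstant eigenfunctions. The quantity $1-\operatorname{tr}\Pi T_Z$ is nonnegative and at least $1-(N+1)\|T_Z\|$. Hence
$$\varepsilon\varpi\ge\tau_N=\mathbb E[1-\operatorname{tr}\Pi T_Z]\ge\varpi\beta\big(1-(N+1)e^{-mu/2}\big),$$
which rearranges to the claim.

**Part 2.** List the spherical harmonics $Y_1=1,Y_2,\dots$ by increasing degree. If $Y_j$ has degree $k$, then $j\le C(1+k)^m$. The eigenvalues of $T_n$ define the law of a random index $J$, whose degree $k$ is at most $n$.

By the addition theorem, $t^n=\mathbb E\,P_k(t)$, where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. Its derivatives satisfy
$$P_k^{(\nu)}(1)=\prod_{s=0}^{\nu-1}\frac{(k-s)(k+s+m-1)}{m+2s}.$$
This vanishes for $k<\nu$ and is at least $c_\nu(1+k)^{2\nu}$ otherwise. Differentiating $\nu$ times at $t=1$ gives $\mathbb E(1+k)^{2\nu}\le C_\nu n^\nu$ for $n\ge1$. So $\mathbb EJ^a\le C_an^{am/2}$ for even $a$.

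Given $Z$, draw $J_i$ independently from the law attached to $T_{Z_i}$. Then $\mathbb P(\mathbf J=\mathbf j)$ is the eigenvalue of $K$ on $\prod_iY_{j_i}$, and $J_i=1$ wherever $Z_i=0$. Fix an even $a\ge2/\delta$. When $Z$ satisfies the hypothesis,
$$\mathbb E\Big[\prod_iJ_i^a\Bigm|Z\Big]\le C_a^Se^{amu/2}.$$
Thus, except with conditional probability $c_1\varepsilon$,
$$\prod_iJ_i\le X:=\big(C_a^S/(c_1\varepsilon)\big)^{1/a}e^{mu/2}.$$
At most $|\mathcal F|\,X^{1+\delta}(\sum_jj^{-1-\delta})^S$ index vectors satisfy this inequality and equal $1$ outside a member of $\mathcal F$. The remaining nonconstant eigenvalues sum to at most $2c_1\varepsilon\varpi\le\varepsilon v$. Taking logarithms finishes the proof. ∎

## B Path counts

We compare the level sets of $p_i$ with convex bodies. Let $n=L-1$ and $b=(q-1)/2$. Let $\Lambda$ be the logarithmic moment generating function of the uniform law on $\{-b,-b+1,\dots,b\}$, and let $I$ be its Legendre transform. The function $I$ is even, convex and infinite outside $[-b,b]$. On that interval $I(y)\asymp y^2$. Also $I(b)=\log q$, and $I(y)\sim y^2/(2\sigma^2)$ at zero. With $U=[-\frac12,\frac12]^D$, define
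$$\mathcal I(x)=\sum_{j=1}^DnI(x_j/n),\qquad B(s)=\{x\in\mathbb R^D:\mathcal I(x)\le s\},$$
$$W(s)=W_L(s)=\operatorname{vol}(B(s)+U),\qquad r(s)=\sqrt{L\min(L,s)}.$$

For $\lambda\ge1$, convexity gives
$$B(\lambda s)\subseteq\lambda B(s),\qquad W(\lambda s)\le\lambda^DW(s).\tag{3}$$
For $s\ge1$, the bound $I(y)\asymp y^2$ gives a constant $c_0>0$ with
$$[-c_0r(s),c_0r(s)]^D\subseteq B(s)\subseteq[-Cr(s),Cr(s)]^D,\qquad W(s)\asymp r(s)^D.\tag{4}$$
For $2\le L'\le L$, the body at depth $L'$ contains $\frac{L'-1}{L-1}B(s)$. Therefore
$$W_{L'}(s)\ge\Big(\frac{L'-1}{L-1}\Big)^DW_L(s).\tag{5}$$
Finally, let $A\subset\mathbb Z^D$ be finite and $\lambda\ge1$. The Brunn–Minkowski inequality for $A+U$ and its negative gives $|A|\le\operatorname{vol}(\frac12(A-A)+U)$. Hence
$$\tfrac12(A-A)\subseteq\lambda B(s)\quad\Longrightarrow\quad|A|\le\lambda^DW(s).\tag{6}$$

Put
$$G_L(h)=\gamma W(h)\log L+\int_0^hW(s)\,ds.$$
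By (3), the integral lies between $hW(h)/(D+1)$ and $hW(h)$, and
$$G_L(h)\asymp(h+\log L)W(h),\qquad G_L(\lambda h)\le\lambda^{D+1}G_L(h).\tag{7}$$

**Lemma B.1.** *We have $p_*\asymp L^{-D/2}$. Moreover, $H_L(h)/G_L(h)\to1$ as $h\to\infty$, uniformly in $L\ge2$.*

*Proof.* The vector $(p_i)$ is the law of a sum of $n$ independent uniform elements of $F$. With $x=i-nb\mathbf 1$, we claim that
$$cL^{-D/2}e^{-\mathcal I(x)}\le p_i\le C_\delta L^{-D/2}e^{-\mathcal I(x)/(1+\delta)}.\tag{8}$$
The coordinates are independent, so we may take $D=1$. For $|x|\ge nb$ we have $p_i=e^{-\mathcal I(x)}$. Otherwise, tilt the steps exponentially so that their sum has mean $i$, and let $f$ be the tilted law of the sum. Then $p_i=e^{-\mathcal I(x)}f(i)$.

The law $f$ is a convolution of log-concave sequences, so it is log-concave. Apply Jensen's inequality to the piecewise linear interpolation of $\log f$, and then the maximum entropy bound for an integer variable of variance at most $nq^2$. This gives
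$$\log f(i)\ge\sum_kf(k)\log f(k)\ge-\tfrac12\log\big(2\pi e(nq^2+\tfrac1{12})\big),$$
which is the lower bound in (8).

If $|x|\le nb/2$, the tilt stays in a compact set, and Fourier inversion gives $f(i)\le Cn^{-1/2}$. If $|x|>nb/2$, then $\mathcal I(x)\ge cn$, and the upper bound follows from $p_i\le e^{-\mathcal I(x)}$. This proves (8), and with it $p_*\asymp L^{-D/2}$.

Let $V'(s)$ count the $i\in\mathbb Z^D$ with $i-nb\mathbf 1\in B(s)$. Placing unit cubes at these points and using (4) gives
$$(1-C/r(s))W(s)\le V'(s)\le W(s)\qquad(s\ge1).$$
Here $r(s)\ge\sqrt L$, which handles large $L$. For bounded $L$, we have $V'(s)=W(s)=|\mathcal R|$ as soon as $s\ge DL\log q$. So $V'(s)/W(s)\to1$ as $s\to\infty$, uniformly in $L$.

Now let $V(s)=\#\{i:p_i\ge e^{-s}p_*\}$. For $s\ge s_\delta$, (8) gives
$$V'(s/(1+\delta))\le V(s)\le V'((1+2\delta)s).$$
By (3), $V(s)/W(s)\to1$ uniformly as well. Finally,
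$$H_L(h)=\gamma V(h)\log L+\int_0^hV(s)\,ds.$$
In both $H_L$ and $G_L$, a fixed initial interval of integration contributes $O(W(h))=O(G_L(h)/h)$. ∎

*Proof of Lemma 3.2.* The first two claims follow from Lemma B.1, (4) and (7). If $h/L\to0$, then $W(s)\sim\omega_D(2\sigma^2Ls)^{D/2}$ uniformly for $1\le s\le h$, and we integrate. If $h/L\to\infty$, we use $W(s)\le|\mathcal R|$, with equality for $s\ge DL\log q$. ∎

## C The branching random walk

### C.1 Construction

Let $\xi$ and $\xi'$ have generating functions $\kappa_1$ and $\kappa_0$. Then $\mathbb E\xi=1$, $\mathbb P(\xi=1)=1/2$, and $1+\xi'$ is the size-biased version of $\xi$. Since $\kappa_1''(u)=1/(\pi\sqrt{1-u^2})$, we have $\mathbb P(\xi=2k)\asymp k^{-5/2}$ and $\mathbb P(\xi=2k+1)=0$ for $k\ge1$. Hence for $x\ge1$,
$$\begin{gathered}\mathbb P(\xi>x)\asymp\mathbb P(x<\xi\le4x)\asymp x^{-3/2},\\ \mathbb P(\xi'>x)\asymp\mathbb E[\xi;\xi>x]\asymp x^{-1/2},\qquad\mathbb E[\xi^2;\xi\le x]\le Cx^{1/2}.\end{gathered}\tag{9}$$
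The same derivative gives
$$\kappa_0(1-u')-\kappa_0(1-u)\asymp\sqrt u-\sqrt{u'}\qquad(0\le u'\le u\le1).\tag{10}$$

Let $\phi(u)=1-\kappa_1(1-u)$, and let $\phi_j$ be its $j$-th iterate. On $[0,1]$, $\phi$ is increasing, $u/2\le\phi(u)\le u$, and $u-\phi(u)\asymp u^{3/2}$. Thus $\phi(u)^{-1/2}-u^{-1/2}\asymp1$, and
$$Q_j:=\phi_j(1)\asymp(j+1)^{-2},\qquad0\le u-\phi_j(u)\le Cju^{3/2}.\tag{11}$$

Start with one individual of height $L$ at the origin. An individual of height $j\ge1$ independently has $\xi$ children of height $j-1$. If $j\ge2$, each child is displaced by an independent uniform element of $F$. If $j=1$, the children stay in place. Individuals that follow this rule are called *ordinary*.

Individuals of height $0$ are *leaves*, and $Z_i$ is the number of leaves at $i$. An ordinary individual of height $j$ produces at least one leaf with probability $Q_j$.

Let $X_l$ be the number of individuals of height $l$. Conditioning on the children of the root and using $\kappa_1'=\kappa_0$ reproduces the recursion (1). By induction,
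$$\Sigma_0^{(L)}=\mathbb E\,\mathbf t^Z,\qquad\Theta_0^{(L)}=\sum_{l=0}^Lw_l\,\mathbb E[X_l\mathbf t^Z].$$

Let $\mathbb P_l$ be the probability measure with density $X_l$, and write $g=L-l$. Marking one of the $X_l$ individuals gives the usual description of $\mathbb P_l$. A *spine* leads from the root to an ordinary individual of height $l$. Each of the $g$ spine individuals above it has one spine child and an independent group of $\xi'$ ordinary children. Given the tree, the displacements are still independent and uniform.

The probability $\varpi_l=\mathbb P_l(Z\ne0)$ satisfies
$$1-\varpi_l=(1-Q_l)\prod_{j=l}^{L-1}\kappa_0(1-Q_j).$$
By (10) and (11), each factor in the product is at most $1-c/L$, and is at least $1-C/L$ when $l\ge L/2$. Therefore
$$\varpi_L\asymp L^{-2},\qquad\varpi_l\asymp g/L\quad(l<L).\tag{12}$$

For the CGPK, $\mathbb P^*=\mathbb P_L^*$. For the CNTK, $\mathbb P^*$ is a mixture of the $\mathbb P_l^*$ with weights proportional to $w_l\varpi_l$. By (12) and $w_L\le1/2$, the terms $l<L$ have total weight at least $c$. So it suffices to prove Proposition 3.3 for each $\mathbb P_l^*$, uniformly in $l$. In the rest of Appendix C, $\alpha=3/2$ if $l=L$, and $\alpha=1/2$ otherwise.

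### C.2 Proof of part 1

Call an individual *surviving* if it is a leaf or an ancestor of one. Let $R_j$ count the surviving individuals of height $j$. Put $j_k=\lfloor2^{-k}L\rfloor$ and
$$\mathcal M=\max\Big\{L^{-2}R_0,\ \sup_{k\ge0}8^{-k}R_{j_k}\Big\}.$$
This depends only on the tree, and $\mathcal M\ge1$ when $Z\ne0$.

**Lemma C.1.** *$\mathbb P_l^*(\mathcal M>y)\le Cy^{-\alpha}$ for all $y>0$.*

*Proof.* We show that $\mathbb P_l^*(R_j\ge x)\le Cy^{-\alpha}$ for $x=yL^2Q_j$. Since $L^2Q_{j_k}\le C4^k$, the lemma then follows by summing over $k$. We may assume $x\ge2$, because otherwise $y\le C$.

Let $l=L$. Then $\mathbb ER_j=Q_j$ and $\mathbb E(1-s)^{R_j}=1-\phi_{L-j}(sQ_j)$. Take $s=2/x$. The quantity $(1-s)^{R_j}-1+sR_j$ is nonnegative, and it is at least one when $R_j\ge x$. By (11),
$$\mathbb P(R_j\ge x)\le CL(sQ_j)^{3/2}\le CL^{-2}y^{-3/2}.$$

Let $l<L$, and let $R_j'\ge R_j-1$ count only the ordinary surviving individuals. Evaluate generating functions at $1-s$. Each of the $g$ groups contributes a factor at least $\kappa_0(1-sQ_j)$, and the end of the spine contributes a factor at least $1-sQ_j$. By (10),
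$$1-\mathbb E_l(1-s)^{R_j'}\le Cg(sQ_j)^{1/2}.$$
Taking $s=1/x$ gives $\mathbb P_l(R_j'\ge x/2)\le C(g/L)y^{-1/2}$. In both cases we divide by $\varpi_l$ and use (12). ∎

Fix $h\ge1$, and condition on a tree with $Z\ne0$. Center all steps, which does not change differences between positions at the same height. Write $x_u$ for the position of an individual $u$.

If $u$ and $u'$ have equal height, each coordinate $S$ of $x_u-x_{u'}$ is a sum of at most $2n$ independent symmetric steps. Chernoff's bound gives $\mathbb P(2nI(S/2n)\ge y)\le2e^{-y}$. The coordinates are independent, so
$$\mathbb E\exp\Big(\frac2{1+\delta}\,\mathcal I\Big(\frac{x_u-x_{u'}}2\Big)\Big)\le C_\delta.\tag{13}$$

**The support.** Choose $k_0=k_0(\delta)$ with $q\sum_{k\ge k_0}2^{-k/4}\le c_0\delta$. By (13) and a union bound, except with probability $C_\delta\mathcal M^2e^{-2h}$, all surviving $u,u'$ of height $j_{k_0}$ satisfy
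$$\tfrac12(x_u-x_{u'})\in B((1+\delta)h)\subseteq(1+\delta)B(h).$$

An individual of height $j_{k+1}$ is at most $2^{-k}L$ steps from its ancestor of height $j_k$. Consider the event that their distance in the maximum norm exceeds $q2^{-k/4}r(h)$. This is impossible if $h>L$. If $h\le L$, Hoeffding's inequality bounds its probability by $2D\exp(-2h2^{k/2})$. The sum of these bounds over all $k$ and all surviving individuals is at most
$$\sum_k8^{k+1}\mathcal M\cdot2De^{-2h2^{k/2}}\le C\mathcal Me^{-2h}.$$

Outside these events, every leaf lies within $c_0\delta r(h)$ of its ancestor of height $j_{k_0}$. By (4), the support $A$ of $Z$ satisfies $\frac12(A-A)\subseteq(1+2\delta)B(h)$. By (4) and (6),
$$\operatorname{diam}A\le Cr(h),\qquad|A|\le(1+2\delta)^DW(h).\tag{14}$$

**The level sets.** Sum (13) over all pairs of leaves and apply Markov's inequality. Except with probability $C_\delta\mathcal M^2e^{-2h}$,
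$$\sum_{i,i'}Z_iZ_{i'}\exp\Big(\frac2{1+\delta}\,\mathcal I\Big(\frac{i-i'}2\Big)\Big)\le L^4e^{2h}.\tag{15}$$

Partition $\mathbb Z^D$ into cubes $\mathcal C$ of side $\ell=\lceil c_0\delta\sqrt L\rceil$, and let $Z(\mathcal C)$ be the number of leaves in $\mathcal C$. Let $A_s$ be the union of the cubes with $Z(\mathcal C)>L^2e^s$. By (15), any two such cubes, equal or not, contain points $i,i'$ with
$$\mathcal I\big(\tfrac12(i-i')\big)<(1+\delta)(h-s).$$
So $A_s$ is empty for $s\ge h$. For $s\le h-1$, (3) and (4) give $\frac12(A_s-A_s)\subseteq(1+2\delta)B(h-s)$. Apply (6) in this range, and use $A_s\subseteq A_{h-1}$ for larger $s$. We obtain
$$\sum_{\mathcal C}\ell^D\log_+\frac{Z(\mathcal C)}{L^2}=\int_0^h|A_s|\,ds\le(1+2\delta)^D\Big(\int_0^hW(s)\,ds+W(1)\Big).\tag{16}$$

**Conclusion.** We have
$$\Psi(Z)\le\gamma|A|\log L+\sum_i\log(1+Z_iL^{-\gamma}).$$
Since $\ell^DL^\gamma\ge c_\delta L^2$, Jensen's inequality bounds the last sum over one cube by
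$$\ell^D\big(C_\delta+\log_+(Z(\mathcal C)/L^2)\big).$$
By (14), the occupied cubes cover at most $CW(h)$ pixels. Combining (14) and (16),
$$\Psi(Z)\le(1+2\delta)^DG_L(h)+C_\delta W(h).$$
For $h\ge h_\delta$ this is at most $(1+C\delta)H_L(h)$, by (7) and Lemma B.1.

It remains to average the failure probability over trees. By Lemma C.1, and because $\alpha<2$, the average is at most
$$C_\delta\,\mathbb E_l^*\min(1,\mathcal M^2e^{-2h})=C_\delta\int_0^1\mathbb P_l^*(\mathcal M>e^h\sqrt y)\,dy\le C_\delta e^{-\alpha h}.$$
Rescaling $\delta$ proves part 1. ∎

### C.3 Proof of part 2

**Lemma C.2.** *For $0<\delta<1$ there is $\chi_\delta$ such that the following holds for all $L\ge2$ and $h\ge0$. Suppose an individual of height $L$ has $M\ge\chi_\delta L^2e^h$ ordinary children. Then their leaves satisfy $\Psi\ge(1-\delta)H_L(h)$ with probability at least $1/2$.*

*Proof.* Place the individual at the origin and consider the subtree of one child. For $1\le j<L$, delete all children of any individual of height $j$ that has more than $\beta_j=j^{3/2}L^{1/2}$ of them. Let $\tilde Z_i$ count the remaining leaves at $i$.

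By (9), the mean number of children kept at height $j$ is at least $\max(\frac12,1-C\beta_j^{-1/2})$. Since $\sum_{j<L}\beta_j^{-1/2}\le4$, the product of these means is bounded below. Thus $\mathbb E\tilde Z_i\ge cp_i$.

Let $S_j$ be a sum of $j$ uniform elements of $F$. Classify pairs of distinct leaves by the height $j$ and position $y$ of their last common ancestor. Using (9) and $\max_y\mathbb P(S_{j-1}=y)\le Cj^{-D/2}$, we get
$$\begin{aligned}\mathbb E\tilde Z_i^2&\le p_i+C\sum_{j=1}^{L-1}\beta_j^{1/2}\sum_y\mathbb P(S_{L-j}=y)\,\mathbb P(S_{j-1}=i-y)^2\\&\le p_i+Cp_iL^{1/4}\sum_{j=1}^{L-1}j^{3/4-D/2}\ \le\ CL^\gamma p_i.\end{aligned}$$
The last step uses $D\le3$.

Suppose $p_i\ge e^{-h}p_*$. Since $p_*\asymp L^{-D/2}$,
$$Mp_i\ge c\chi_\delta L^\gamma e^hp_i/p_*\ge c\chi_\delta L^\gamma.$$
The $M$ subtrees are independent. By Chebyshev's inequality, $Z_i\ge cMp_i$ except with probability $CL^\gamma/(Mp_i)\le C/\chi_\delta$.

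For large $\chi_\delta$, it follows that $\log_+(Z_i/C_0)$ is at least the $i$-th term of (2), except with probability $\delta/2$. The terms of (2) are nonnegative, and those for which this fails have expected sum at most $\delta H_L(h)/2$. Markov's inequality completes the proof. ∎

Assume $\delta\le1/4$. Let $M=\chi L^2e^h$ for a large constant $\chi\ge\chi_\delta$, and let $a_0=\lceil\delta L\rceil$. We claim that, with $\mathbb P_l$-probability at least $c_\delta\varpi_le^{-\alpha h}$, some individual in the top $a_0$ generations has more than $M$ ordinary children.

If $l<L$, these generations contain at least $\delta g$ spine individuals with independent groups of children. By (9), one of these groups exceeds $M$ with probability at least $c\delta gM^{-1/2}$. This proves the claim by (12).

If $l=L$, let $y_a$ be the probability of the event for the top $a$ generations. Then $y_0=0$ and
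$$y_{a+1}=\phi(y_a)+\mathbb E\big[(1-y_a)^\xi;\ \xi>M\big].$$
A first moment bound gives $y_a\le CLM^{-3/2}$, so $4My_a\le1/2$ for large $\chi$. By (9), the last term in the recursion is then at least $cM^{-3/2}$. On the other hand,
$$y_a-\phi(y_a)\le Cy_a^{3/2}\le C\chi^{-3/4}M^{-3/2}.$$
For large $\chi$ we conclude that $y_{a_0}\ge c\delta LM^{-3/2}$. Again (12) gives the claim.

Reveal the tree generation by generation until the first such individual appears. Its height $L'$ exceeds $(1-\delta)L$, so $L'\ge2$. The displacements and subtrees of its ordinary children are independent of what has been revealed. Since $\Psi$ is monotone and translation invariant, Lemma C.2 gives
$$\Psi(Z)\ge(1-\delta)H_{L'}(h)>0$$
with conditional probability at least $1/2$. In particular, $Z\ne0$ on this event. By (5),
$$G_{L'}(h)\ge(1-2\delta)^D\big(G_L(h)-\gamma W_L(h)\log2\big).$$
Together with (7) and Lemma B.1, this gives $H_{L'}(h)\ge(1-C\delta)H_L(h)$ for $h\ge h_\delta$. Dividing by $\varpi_l$ and rescaling $\delta$ proves part 2. ∎

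### C.4 Proof of part 3

Fix a small $\theta>0$ and let $j=\lfloor\theta^3L\rfloor$, with $L$ large. Call an ordinary individual of height $j$ *good* if its leaves satisfy $\Psi\ge cj^{D/2}\log j$.

Apply part 2 at depth $j$, with fixed $\delta$ and $h$, and use Lemma 3.2. For a suitable $c$, an individual is good with probability at least $cQ_j$. By (11), this is at least $Q_{j+\chi j}$ for a constant integer $\chi$. So the subtree of an ordinary individual of height $a\ge j$ contains a good individual with probability at least
$$\phi_{a-j}(Q_{j+\chi j})=Q_{a+\chi j}.$$

Let $E$ be the event that $Z\ne0$ but no individual is good. We bound its probability in three cases.

*Case $l=L$.* By (11), $\mathbb P(E)\le Q_L-Q_{L+\chi j}\le CjQ_L^{3/2}$. Hence $\mathbb P_L^*(E)\le C\theta^3$.

*Case $\theta L\le l<L$.* By (10) and (11), the group of height $a\ge l$ produces a leaf but no good individual with probability at most
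$$\kappa_0(1-Q_{a+\chi j})-\kappa_0(1-Q_a)\le C\,\frac{Q_a-Q_{a+\chi j}}{\sqrt{Q_a}}\le CjQ_a\le\frac{C\theta}L.$$
The end of the spine produces a leaf with probability $Q_l$. Thus $\mathbb P_l(E)\le C\theta g/L+Q_l$, and $\mathbb P_l^*(E)\le C\theta+C/(\theta^2L)$.

*Case $l<\theta L$.* Here $\varpi_l\ge c$. By independence of the groups,
$$\mathbb P_l(E)\le\prod_{\theta L\le a<L}\kappa_0(1-Q_{a+\chi j})\le\prod_{\theta L\le a<L}(1-c/a)\le C\theta^c.$$

Choosing $\theta$ small and then $L$ large makes $\mathbb P_l^*(E)\le\delta$ in all three cases. If some individual is good, then $\Psi(Z)\ge c_\delta L^{D/2}\log L$. ∎

## D Kernels associated with the equivariant network

**Proof of Theorem 3.4.** Let $h=\alpha^{-1}\log(1/\varepsilon)$ and $H=H_L(h)$. Fix $\delta$, and take $\varepsilon$ small in terms of $\delta$.

Apply Proposition 3.3(1) at level $(1+\delta)h$. Its failure probability is at most $C_\delta\varepsilon^{1+\delta}\le c_1\varepsilon$. In Lemma 3.1(2), let $\mathcal F$ consist of the cubes of radius $Cr(h)$ centered in $\mathcal R$. By Lemma 3.2, both $S$ and $\log|\mathcal F|\le D\log(qL)$ are at most $CH/h$, and $\log(1/\varepsilon)\le CH$. Hence
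$$\log N(\varepsilon)\le(1+C\delta+C_\delta/h)\,\frac m2H.$$

Now apply Proposition 3.3(2) at level $h/(1+\delta)$. Its probability is at least $c_\delta\varepsilon^{1/(1+\delta)}\ge2\varepsilon$. Lemmas 3.1(1) and 3.2 give
$$N(\varepsilon)+1\ge\tfrac12\exp\big((1-C\delta)\tfrac m2H\big).$$
Since $H\ge h\to\infty$ and $\delta$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 3.5.** For $\varepsilon$ below a constant $\varepsilon_0$, combine Theorem 3.4 with Lemma 3.2. For $\varepsilon\ge\varepsilon_0$, the denominator has order $L^{D/2}\log L$, and the upper bound follows from $N(\varepsilon)\le N(\varepsilon_0)$. For the lower bound, use Proposition 3.3(3) and Lemma 3.1(1) with $\beta=1-\eta/2$. They give
$$N(1-\eta)+1\ge\tfrac\eta2\exp(c_\eta L^{D/2}\log L).\qquad∎$$

*Higher dimensions.* Lemma C.1 does not involve $D$. It shows that, for fixed $\varepsilon$, it suffices to keep the SH-products of total degree at most $C_\varepsilon L^2$ on $\mathcal R$. There are at most $\exp(C_\varepsilon L^2\log L)$ of these. So the lower bound in Theorem 3.5 fails for $D\ge5$.

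**Proof of Corollary 3.6.** For the CGPK, $v\asymp L^{-2}$ by Lemma 3.1 and (12). Let $L_N=(\log N/\log\log N)^{2/D}$, so that $L_N^{D/2}\log L_N\asymp\log N$. At depth $L=\lceil CL_N\rceil$, Theorem 3.5 gives $N<N(1/2)$. Hence $\tau_N>v/2\ge cL_N^{-2}$.

For the upper bound, fix a small constant $a$ and write $L=xaL_N$. If $x\ge1$, then $\tau_N\le v\le C(aL_N)^{-2}$. If $x<1$, take $\varepsilon=x^2$. Then $L/\varepsilon\le L_N^2$ and $L\log(e/\varepsilon)\le CaL_N$. So Theorem 3.5 gives
$$\log N(\varepsilon)\le Ca^{D/2}\log N\le\log N.$$
Hence $\tau_N\le x^2v\le C(aL_N)^{-2}$.

For the standard CNTK, Lemma 3.1 and (12) give $v\ge c$. For each $N$, Theorem 3.5 gives $\tau_N>v/2$ at all large depths. ∎

**Proof of Corollary 3.7.** By Lemma C.1 and Proposition 3.3(1), except with $\mathbb P^*$-probability $c_1\eta$, there are at most $C_\eta L^2$ leaves and their diameter is at most $C_\eta\sqrt L$. The SH-product sampled in Appendix A satisfies $k_i\le Z_i$. So, at a cost of $\eta v/2$, we may restrict to SH-products whose frequencies are at most $C_\eta L^2$ and whose support lies in $\mathcal R$ and has diameter at most $C_\eta\sqrt L$.

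For large $L$, at most $\exp(C_\eta aL^{D/2}\log L)$ of these belong to either class in the statement. For small $a$ this is less than $N(1-\eta/2)$, by Theorem 3.5. Their eigenvalues therefore sum to less than $\eta v/2$. ∎

**Proof of Corollary 3.8.** Given $n$ inputs and their labels, even if the inputs were chosen adaptively, $f$ is Gaussian with covariance operator $T-T'\succeq0$. Here $T'$ is self-adjoint of rank at most $n$. Let $\Pi$ project onto the span of the constants and the range of $T'$. The conditional risk of any estimator is at least
$$\operatorname{tr}(T-T')\ge\operatorname{tr}\big((1-\Pi)T\big)\ge\tau_n,$$
where the last step is Ky Fan's maximum principle. This proves the lower bound.

For the upper bound let $N=N(\varepsilon/8)$. Order the eigenfunctions so that those with the same frequency vector form consecutive blocks. If the first $N$ include at least half of the last block they meet, complete that block; otherwise drop it. Add the constant function. This gives a set $\mathcal Y$ of $M\le2N+1$ eigenfunctions, and the omitted eigenvalues sum to some $\tau\le2\tau_N\le\varepsilon v/4$. By the addition theorem, $\sum_{Y\in\mathcal Y}Y^2\equiv M$.

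Start from $\hat f=0$. In each round, use $2M$ fresh examples to estimate the coefficients of $f-\hat f$ on $\mathcal Y$ by sample means, and add the result to $\hat f$. The estimates are unbiased, and their variances sum to at most $\frac12\|f-\hat f\|_2^2$. So the risk $\mathcal E_k$ after $k$ rounds satisfies $\mathcal E_0=1$ and $\mathcal E_{k+1}\le\tau+\mathcal E_k/2$. Thus $\mathcal E_k\le\varepsilon v/2+2^{-k}$. Since $v\ge cL^{-2}$, it suffices to run $C\log(L/\varepsilon)$ rounds.

By Lemma 3.2, neither this factor nor the change from $\varepsilon$ to $\varepsilon/8$ affects Theorems 3.4 and 3.5. ∎

## E Trace and GAP kernels

We prove Proposition 3.9, following the computation in [1, Theorem 3.7]. Shifts permute the SH-products. Consider the orbit $O$ of a nonconstant SH-product supported in the given cube. A nonempty subset of a cube of side at most $d/2$ is fixed by no nonzero shift, so $|O|=d^D$. At most $(qL)^D$ members of $O$ are supported in the cube, and the others have eigenvalue zero under $K$.

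Let $\lambda_O$ be the sum of the eigenvalues of $K$ over $O$, and average the Mercer expansion of $K$ over shifts. The kernel $K^{\rm Tr}$ has eigenvalue $d^{-D}\lambda_O$ on every member of $O$. The kernel $K^{\rm GAP}$ has this eigenvalue on $d^{-D/2}\sum_{Y\in O}Y$, and it vanishes on the orthogonal complement of that function in the span of $O$. So the nonconstant spectrum of $K^{\rm Tr}$ is that of $K^{\rm GAP}$ repeated $d^D$ times. This gives the identity.

Finally, $N^{\rm GAP}(\varepsilon)$ is the least number of orbits with $\sum\lambda_O\ge(1-\varepsilon)v$. The orbits of the first $N(\varepsilon)$ eigenfunctions of $K$ form such a family, so $N^{\rm GAP}(\varepsilon)\le N(\varepsilon)$. Conversely, an optimal family contains at most $(qL)^DN^{\rm GAP}(\varepsilon)$ eigenfunctions of $K$ with nonzero eigenvalue, and these eigenvalues sum to at least $(1-\varepsilon)v$. ∎
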